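# The Identifiability of Gaussian Process Causal Models: A Fourier Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model selection offers a way to infer causal direction without restricting the form of the mechanisms: given enough observational data, does it find the right graph? For the Gaussian process (GP) latent variable priors used in practice, this question has been open. The model classes for opposite directions overlap, and the probability of error has only been estimated by simulation. We prove that this probability tends to zero, for any number of variables. The reason is an asymmetry visible in every pair of variables: almost surely, $X$ is an ancestor of $Y$ *if and only if no Gaussian noise can be split off from $X$ independently of $Y$*. This criterion holds under hidden confounding, with unobserved mediators, and for Deep GP mechanisms of any depth and width. When all variables of the graph are observed, we give a tuning-free procedure whose error probability from $n$ samples is $\exp(-(\log n)^{2-o(1)})$. It recovers all ancestral relations under confounding, and the whole graph in the standard unconfounded model. The exponent $2$ cannot be improved in general.

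## 1 Introduction

A joint distribution of two variables can be generated in either causal direction, so any method that infers direction from observational data needs assumptions. The classical choice is to restrict the mechanisms, for example to linear [22], additive noise [8, 16], post-nonlinear [24] or location-scale models [9]. These restrictions yield identifiability theorems, but they exclude most conditional distributions.

A second approach replaces restrictions with priors. Each variable is modeled as a random function of its parents and a latent input, and graphs are compared by marginal likelihood [14]. Dhir et al. [5, 6] obtain strong benchmark results this way with Gaussian process (**GP**) latent variable models, first for two variables and then for general graphs. They accept a probability of error as the price of flexibility. For two variables they express it through the total variation distance between the two marginal laws of the data, and they estimate it by simulation. To our knowledge, it has not been shown to vanish with the sample size, and for some simpler priors it does not [2, 11]. We ask: *do GP latent variable priors identify the causal graph, and how quickly?*

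We prove that *they identify it almost surely*. The noise of an effect is added after its causes are fixed, so it can be split off from their joint law. The noise of a cause has already passed through a random nonlinear function, and we show that it cannot be split off (Thm. 1). The argument places no independence conditions on the latent inputs, so *hidden confounding does not hide causal direction*.

We then make the asymmetry quantitative. Pairwise statistics recover all ancestral relations with an error probability that *decays faster than any polynomial in $n$* (Thm. 2). Without confounding, the same rate holds for the whole graph, and hence for Bayesian model selection (Thm. 3, Cor. 1). Finally, we show that with RBF kernels no method has exponentially small error (Thm. 4).

## 2 Setup

### 2.1 Related Work

**Restricted model classes.** The theorems in [8, 9, 16, 22, 24] show that, outside exceptional cases, a distribution has no model of the same restricted form in the reverse direction. Rolland et al. [19] locate the sinks of a Gaussian additive noise model from second derivatives of the log density. Like us, they exploit the fact that a sink's noise is added last. Under confounding, ancestral relations are identifiable in linear non-Gaussian models [21], and partial results exist for additive models [12]. We allow hidden variables to enter nonlinearly and to interact with the observed causes.

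**Bayesian causal discovery.** GP priors on mechanisms go back to Friedman and Nachman [7]. Mooij et al. [14] add a latent input, and Dhir et al. [5, 6] develop the models studied here. The analysis in [5] explains why the marginal likelihoods of the two directions can differ. Consistency needs more: the priors on the joint distribution must be mutually singular. Our guarantee holds for almost all mechanisms, as do generic faithfulness results [13]. The idea that smoothness can indicate causal direction appears in [23].

**Moments of hierarchical GP.** Pleiss and Cunningham [17, Thms. 3 and 4] condition on the inputs of a GP layer, express its higher moments through powers of the resulting random covariance, and average stationary covariances using Bochner's theorem. Lemma 2 uses this technique. We combine it with anti-concentration of Gaussian polynomials [1] and with decoupling [3].

### 2.2 Gaussian Process Causal Models

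Let $G$ be a directed acyclic graph on $\{1,\dots,d\}$ and let $U$ be a hidden random vector. Node $j$ reads a subvector $U_j$. These subvectors may be empty, overlapping or dependent. The variables are generated by

$$X_j=f_j(Z_j)+\sigma_j\varepsilon_j,\qquad Z_j=(X_{\mathrm{pa}(j)},U_j),\qquad \varepsilon_j\sim\mathcal N(0,1), \tag{1}$$

where $\sigma_j\ge0$ and $f_1,\dots,f_d,U,\varepsilon_1,\dots,\varepsilon_d$ are independent. The mechanisms $f_j$ are jointly measurable random functions, drawn once. They determine a law $P$ for $X$, from which we observe $n$ independent samples.

We write $\mathbb E_P$ for expectation with the mechanisms fixed. The symbols $\Pr$, $\mathbb E$ and the $L^r$ norm $\|\cdot\|_r$ also average over the mechanisms. We write $\iota=\sqrt{-1}$.

**Assumption 1** (Mechanisms have a GP component). If $j$ has a parent, then $f_j=b_j+g_j$. Here $g_j$ is a centered GP with a continuous stationary kernel, whose spectral measure dominates a positive multiple of Lebesgue measure on some ball. The term $b_j$ is any random function independent of $g_j$.

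**Assumption 2** (Moments grow polynomially). For some $K\ge1$, all $j$ and all $r\ge1$, both $\|X_j\|_r$ and $\big\||U_j|\big\|_r$ are at most $(Kr)^K$.

Every nonzero, continuous, integrable stationary kernel satisfies the spectral condition. For rates we use a special case.

**Assumption 3** (The GP component is RBF). Assumption 1 holds with the kernel $a^2\exp(-|z-z'|^2/2\ell^2)$ for some $a,\ell>0$.

**The standard model.** In the models of [5, 6], the $U_j$ are independent standard Gaussian vectors, all $\sigma_j>0$, and $f_j$ is a centered GP. We allow its kernel $\kappa_j$ to be any finite sum of linear, constant, RBF, Matérn and rational quadratic kernels, with one length scale per input. At least one term of the last three types must depend on all inputs. We call this the *standard model*.

It satisfies all three assumptions. RBF, Matérn and rational quadratic kernels are scale mixtures of RBF kernels, so their spectral densities dominate a multiple of a Gaussian density. This gives Assumption 3. Given $Z_j$, the variable $X_j$ is centered Gaussian with variance $\kappa_j(Z_j,Z_j)+\sigma_j^2$. Hence $\|X_j\|_r\le C\sqrt r\,(1+\||Z_j|\|_r)$, and Assumption 2 follows by induction. These kernels also satisfy, for some $\beta>0$,

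$$\|f_j(z)-f_j(z')\|_2\le C|z-z'|^{\beta}\qquad\text{when }|z-z'|\le1. \tag{2}$$

**The model classes overlap.** Let $(X_1,X_2)=(V_1,V_2)+\sigma(\varepsilon_1,\varepsilon_2)$, where $V$ has any law. We can generate $V_1$ from $U_1$ with a quantile function, and $V_2$ from $(X_1,U_2)$ with a conditional quantile function. This realizes the law exactly in the form (1) with $1\to2$. By symmetry it is also realized with $2\to1$. Such laws are weakly dense, so identifiability has to come from the prior.

### 2.3 A Fourier Perspective on Causal Direction

Say that the ordered pair $(X_i,X_j)$ **splits** if, under $P$, it has the law of $(V+\gamma\varepsilon,Y)$ for some $\gamma>0$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $(V,Y)$. This is a property of the bivariate law alone. We probe it with the mixed transforms

$$T^{ij}_k(s)=\mathbb E_P\big[X_j^k\,e^{\iota sX_i}\big].$$

**Lemma 1.** *If $\sigma_i>0$ and $j\ne i$ is not a descendant of $i$, then $(X_i,X_j)$ splits with $\gamma=\sigma_i$. Any pair that splits satisfies*

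$$|T^{ij}_k(s)|\le \mathbb E_P|X_j|^k\; e^{-\gamma^2s^2/2}. \tag{3}$$

*Proof.* Neither $f_i(Z_i)$ nor $X_j$ involves $\varepsilon_i$, which gives the first claim. For the second, independence gives $T_k^{ij}(s)=\mathbb E_P[Y^ke^{\iota sV}]\,e^{-\gamma^2s^2/2}$. ∎

For a descendant we obtain a bound in the opposite direction. Let $\mathcal F_j$ be generated by $b_j$ and all mechanisms other than $f_j$. Let $\kappa$ be the kernel of $g_j$, and $\rho$ its spectral measure.

**Lemma 2.** *Under Assumptions 1 and 2, let $j$ be a descendant of $i$, and put $\chi_s(\omega)=\mathbb E_P\,e^{\iota(\omega\cdot Z_j+sX_i)}$. Given $\mathcal F_j$, the variable $T^{ij}_k(s)$ lies in the Wiener chaos of $g_j$ of order at most $k$, and*

$$\mathbb E\big[\,|T^{ij}_k(s)|^2\mid\mathcal F_j\big]\;\ge\;k!\int|\chi_s(\omega)|^2\,\rho^{*k}(d\omega). \tag{4}$$

*Proof.* Put $Z=Z_j$ and $B=b_j(Z)+\sigma_j\varepsilon_j$. The law of $(X_i,Z,B)$ under $P$ is $\mathcal F_j$-measurable. Almost surely $B=X_j-g_j(Z)$ has all moments.

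For fixed $(b,z)$, the variable $(b+g_j(z))^k$ has chaos order at most $k$, and its component of order $k$ is the $k$-th Wick power of $g_j(z)$. The Wick powers at $z$ and $z'$ have covariance $k!\,\kappa(z,z')^k$ [10, Ch. 3]. Integrate over $(X_i,Z,B)$ and discard the lower orders, which are orthogonal. This gives

$$\mathbb E\big[\,|T^{ij}_k(s)|^2\mid\mathcal F_j\big]\ge k!\;\mathbb E_{P\otimes P}\big[\kappa(Z,Z')^k e^{\iota s(X_i-X_i')}\big],$$

where primes denote an independent sample. By Bochner's theorem, $\kappa(z,z')^k=\int e^{\iota\omega\cdot(z-z')}\rho^{*k}(d\omega)$. Fubini's theorem gives (4). ∎

The two bounds scale differently with $k$. The decay rate in (3) is the same for every moment. In (4), higher powers of the conditional covariance spread over higher frequencies: an RBF kernel with length scale $\ell$ becomes one with length scale $\ell/\sqrt k$. High moments of the effect therefore *resolve the cause more finely than its own noise would allow*.

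## 3 Two Variables Reveal Whether One Causes the Other

**Theorem 1.** *Under Assumptions 1 and 2, let $\sigma_i>0$ and $j\neq i$. Almost surely, $j$ is a descendant of $i$ if and only if $(X_i,X_j)$ does not split.*

(See Appx. B for proof.) The criterion involves no kernel, noise level or latent dimension. It is also invariant to rescaling the variables, so it survives standardization of the data.

**Confounders and mediators.** The theorem uses only the law of $(X_i,X_j)$. All other nodes may be unobserved, and both variables may depend on the same hidden inputs. In particular, it distinguishes $X\to Y$, $Y\to X$ and pure confounding, even when the first two cases are also confounded.

**Deep GP mechanisms.** Only node $i$ needs noise. A Deep GP [4] fits Eq. (1) if we treat its hidden units as unobserved nodes with $\sigma=0$. Thm. 1 therefore covers Deep GP mechanisms of any depth and width whose layers satisfy Assumptions 1 and 2.

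**Example.** A nondegenerate bivariate Gaussian splits in both orders, which reflects the non-identifiability of linear Gaussian models. Adding a GP of arbitrarily small amplitude to the linear mechanism breaks this symmetry almost surely.

Some spectral condition is needed. Take independent standard Gaussians $X_1$ and $U$, and let $X_2=g(X_1+U)+\varepsilon_2$, so that the spectrum lies on a line. Then $(X_1-U)/2$ splits off from $X_1$, although $X_1$ causes $X_2$.

## 4 Errors Decay Faster Than Any Polynomial

We now assume that all $d$ variables are observed and all $\sigma_j>0$. For large $n$, set

$$L=\log n,\qquad k=\big\lceil\sqrt{\log L}\,\big\rceil,\qquad J=\big\lfloor L/(\log L)^3\big\rfloor,\qquad s_m=k^{1/4}\sqrt L+m/L .$$

**Pairwise tests recover all ancestors.** Let $\widehat T_k^{ij}$ be the sample version of $T_k^{ij}$. For $i\ne j$, draw an arrow from $i$ to $j$ if

$$\max_{0\le m\le kJ}|\widehat T_k^{ij}(s_m)|>n^{-1/3}. \tag{5}$$

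Then output the transitive closure of these arrows.

**Theorem 2.** *Under Assumptions 2 and 3, the output differs from the ancestor relation of $G$ with probability at most $d^2\exp(-(\log n)^{2-o(1)})$. The $o(1)$ term depends only on $K$, $a$, $\ell$, $\min_j\sigma_j$ and the maximum in-degree.*

(See Appx. C for proof.) Confounding is still allowed, and the dimension of the hidden inputs enters only through $K$. With the listed parameters fixed, $d^{o(1)}$ samples suffice to recover all ancestral relations among $d$ variables.

**Without confounding, pruning recovers the graph.** For each $j$, let $A$ be its estimated set of ancestors. Use the cubes in $[-n,n]^A$ from a grid of side $h=n^{-1/(8d)}$. For cubes $I,I'$, define

$$S(I,I')=\mathbb E_P[X_j\mathbf 1_{X_A\in I}]\,P(X_A\in I')-\mathbb E_P[X_j\mathbf 1_{X_A\in I'}]\,P(X_A\in I).$$

Let $\widehat S$ be its plug-in estimate. Keep $i\in A$ as a parent of $j$ if $|\widehat S(I,I')|>h^{2|A|}n^{-1/k}$ for two cubes that differ only in coordinate $i$.

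**Theorem 3.** *In any fixed standard model, the resulting graph differs from $G$ with probability at most $\exp(-(\log n)^{2-o(1)})$.*

(See Appx. D for proof.) The procedure does not use the hyperparameters, so its guarantee transfers to the posterior under any hyperprior.

**Corollary 1.** *In the standard model, place any prior on graphs and any hyperprior on kernels, latent dimensions and noise levels.*

1. *Distinct graphs induce mutually singular priors on $P$. The posterior probability of the generating graph tends to one almost surely.*
2. *If the hyperparameters of each graph are fixed, then the error probability of the posterior mode and the expected posterior mass of the wrong graphs are both at most $\exp(-(\log n)^{2-o(1)})$.*

*Proof.* Condition on the graph and the hyperparameters. The errors in Thm. 3 are summable, so the estimate is almost surely correct for all large $n$. The sets of laws $P$ under which the estimate converges almost surely to a given graph are disjoint, which proves singularity. The graph is almost surely a function of the infinite sample, so martingale convergence gives the rest of the first claim.

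The posterior mode minimizes the probability of error, and hence inherits the bound of Thm. 3. If $\pi_G$ denotes the posterior, the expected mass of the wrong graphs is $\mathbb E[1-\sum_G\pi_G^2]\le2\,\mathbb E[1-\max_G\pi_G]$. ∎

For two variables, Cor. 1 says that the total variation distance in [5] tends to one.

## 5 Exponential Decay Is Impossible: A Lower Bound

Bayes factors between separated models grow exponentially with $n$. Smooth GP priors behave differently, because they give substantial mass to mechanisms too weak to detect.

**Theorem 4.** *Consider the standard model with equally likely graphs $1\to2$ and $2\to1$. Let all kernels be RBF with common hyperparameters, let $\sigma_1=\sigma_2$, and let both latent inputs have dimension $H\ge0$. For large $n$, every decision rule errs with probability at least $\exp(-C(\log n)^{H+2})$.*

(See Appx. E for proof.) For $H=0$, Thms. 2 and 4 show that the optimal error is $\exp(-(\log n)^{2+o(1)})$. The exponent in our upper bounds therefore cannot be improved in general. For $H\ge1$ we place it between $2$ and $H+2$, and leave its exact value open.

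## 6 Discussion

This paper shows that *GP latent variable priors identify causal structure almost surely*, even though the model classes for different graphs overlap. Three limitations deserve mention.

First, the guarantees concern mechanisms drawn with a GP component. The rest of each mechanism may be arbitrary, but Sec. 2.2 shows that no guarantee can cover every fixed mechanism.

Second, the criterion relies on Gaussian noise that enters the system and propagates through it. Independent Gaussian measurement error makes every pair split. Under confounding we recover ancestral relations, and make no claim about which of them are direct edges.

Finally, the rates are asymptotic. Our estimator serves mainly to bound the error of exact Bayesian inference. We do not analyze the variational approximations and optimized hyperparameters used in practice.

---

## A Standard Facts

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line.

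**(F1) Carbery–Wright inequality** [1, Thm. 8]. A nonzero polynomial $F$ of degree at most $k$ in Gaussian variables satisfies $\Pr(|F|\le\delta)\le C_0k(\delta/\|F\|_2)^{1/k}$, with $C_0$ absolute. By $L^2$ approximation, this holds on the Wiener chaos of order at most $k$. It extends to complex $F$ by passing to the real or imaginary part.

**(F2) Gaussian correlation inequality** [20]. A centered Gaussian measure $\nu$ satisfies $\nu(E\cap E')\ge\nu(E)\nu(E')$ for all closed, convex, origin-symmetric sets $E,E'$.

**(F3) Turán–Nazarov inequality** [15]. If $q$ is a polynomial of degree less than $J$, and $E$ is a subset of the unit circle with arc length $|E|>0$, then $\max_{|\theta|=1}|q(\theta)|\le(C_1/|E|)^{J-1}\sup_E|q|$. Here $C_1>1$ is absolute.

**(F4) Sample means.** By the Marcinkiewicz–Zygmund inequality, the mean of $n$ independent copies of $Y$ deviates from its expectation by at most $C\sqrt{p/n}\,\|Y\|_p$ in $L^p$, for $p\ge2$. We apply this given the mechanisms and then average over them. We also use Markov's inequality in the form $\Pr(|Y|>e\|Y\|_p)\le e^{-p}$.

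**(F5) Splitting a GP.** Let $u_1,\dots,u_m$ lie in the reproducing kernel Hilbert space $\mathcal H$ of a centered GP $g$ with kernel $\kappa$. Suppose they are orthonormal, or that $\sum_r\|u_r\|_{\mathcal H}^2\le1$. Then $\kappa-\sum_ru_r\otimes u_r$ is positive semidefinite. Hence $g$ has the law of $g'+\sum_r\xi_ru_r$, where $g'$ is a GP and the $\xi_r$ are standard Gaussians, all independent.

For the RBF kernel, fix a point $z_0$ and let $\psi(z)=\exp(-|z-z_0|^2/2\ell^2)$. Then $\kappa(z,z')=a^2\psi(z)\psi(z')\exp(\langle z-z_0,z'-z_0\rangle/\ell^2)$. Expanding the exponential shows that the functions

$$\varphi_r(z)=a\,\psi(z)\,\frac{(z_i-z_{0,i})^r}{\ell^r\sqrt{r!}},\qquad r\ge0, \tag{6}$$

are orthonormal in $\mathcal H$. Expanding $e^{\iota\omega z_i}$ around $z_{0,i}$ then gives

$$\|\psi\cos(\omega z_i)\|_{\mathcal H}^2+\|\psi\sin(\omega z_i)\|_{\mathcal H}^2=a^{-2}e^{\ell^2\omega^2}. \tag{7}$$

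## B Proof of Theorem 1

The plan is to show that Gaussian decay passes backward from a node to its parents, but cannot hold at a child of $i$.

By Assumption 2, Markov's inequality and the Borel–Cantelli lemma, there is almost surely a finite $C$ such that

$$\mathbb E_P|X_j|^k+\mathbb E_P|Z_j|^k\le(Ck)^{Ck}\qquad\text{for all }j\text{ and }k\ge1. \tag{8}$$

Fix $i$. Call a node $j$ *tame* if, for some rational $\gamma>0$ and integer $C\ge1$,

$$|T_k^{ij}(s)|\le(Ck)^{Ck}e^{-\gamma s^2}\qquad\text{for all }k\ge1,\ s\ge0. \tag{9}$$

**Lemma 3.** *Let $j$ be a descendant of $i$. Almost surely, if $j$ is tame, then $i$ is not a parent of $j$ and every parent of $j$ is tame.*

*Proof.* There are countably many pairs $(\gamma,C)$, so fix one. Let $\pi$ be the conditional probability of (9) given $\mathcal F_j$. The event that (9) holds and $\pi=0$ is null. The conclusion of the lemma is $\mathcal F_j$-measurable, so it suffices to derive it whenever $\pi>0$. In this proof, constants may depend on $\mathcal F_j$, but not on $k$ or $s$.

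By (F1), the conditional $L^2$ norm of $T_k^{ij}(s)$ is at most $(C_0k/\pi)^k$ times the right side of (9). Lemma 2 therefore gives

$$\int|\chi_s|^2\,d\rho^{*k}\le(Ck)^{Ck}e^{-2\gamma s^2}\qquad\text{for all }k\ge1,\ s\ge0. \tag{10}$$

Let $N=\dim Z_j$. Since $\rho$ is symmetric, Assumption 1 implies that $\rho*\rho$ dominates $c$ times Lebesgue measure on a ball $\{|\omega|\le2r\}$, for some $r\le1$.

*The node $i$ is not a parent.* Suppose it is, and let $\mathbf e_i$ be the corresponding coordinate vector. Then $\chi_s(\omega)=\chi_0(\omega+s\mathbf e_i)$. Hence $|\chi_s|\ge1/2$ on a ball of fixed radius $r_0\le r$ around $-s\mathbf e_i$.

Take $q=\lceil s/r\rceil$ and $k=2q$. If $q$ vectors each lie within $r_0/q$ of $-s\mathbf e_i/q$, then they have norm at most $2r$, and their sum lies in that ball. The left side of (10) is thus at least

$$\tfrac14\big(c\,(r_0/q)^N\big)^q=e^{-O(s\log s)}.$$

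The right side is $e^{O(s\log s)-2\gamma s^2}$, which is a contradiction for large $s$.

*Every parent $m$ is tame.* Taking $k=2$ in (10) gives $\int_{|\omega|\le2r}|\chi_s|^2\,d\omega\le Ce^{-2\gamma s^2}$. The function $\chi_s$ is bounded by one and has Lipschitz constant at most $\mathbb E_P|Z_j|$. So if $|\chi_s|=y$ at a point with $|\omega|\le r$, the integral is at least $cy^{N+2}$. Therefore

$$\sup_{|\omega|\le r}|\chi_s(\omega)|\le\eta:=\min\{1,Ce^{-2\gamma s^2/(N+2)}\}.$$

Put $\phi(t)=\chi_s(t\mathbf e_m)$. Then $|T_k^{im}(s)|=|\phi^{(k)}(0)|$, and $|\phi^{(2k)}|\le(Ck)^{Ck}$ by (8). Let $t_0=r\eta^{1/(2k)}$. On $[-t_0,t_0]$, the Taylor polynomial of $\phi$ of degree $2k-1$ is bounded by

$$\eta+(Ck)^{Ck}t_0^{2k}\le(Ck)^{Ck}\eta.$$

Markov's polynomial inequality says that differentiation multiplies the maximum of such a polynomial on this interval by at most $4k^2/t_0$. Applying it $k$ times gives

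$$|T_k^{im}(s)|\le(4k^2/t_0)^k(Ck)^{Ck}\eta\le(Ck)^{Ck}\eta^{1/2}.$$

Hence $m$ is tame. ∎

**Proof of Theorem 1.** Lemma 1 handles non-descendants. Now suppose there is a directed path from $i$ to $j$, and work on the almost sure event where (8) and Lemma 3 hold for all nodes. If $(X_i,X_j)$ splits, then $j$ is tame by (3) and (8). Applying Lemma 3 backward along the path shows that the child of $i$ on this path is tame. This contradicts the first conclusion of Lemma 3. ∎

## C Proof of Theorem 2

### C.1 A Small-Ball Bound for Polynomial Maps

Applying (F1) at one frequency gives at best a polynomial rate. The next lemma lets many frequencies contribute at once.

Let $F$ be a map from $\mathbb C^J$ to a complex normed space that is a polynomial of degree at most $k$ in the real coordinates. Its $k$-th derivative is a constant, real-multilinear map $D$. The complex-multilinear part of $D$ is

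$$D^\circ(v_1,\dots,v_k)=2^{-k}\sum_{e\in\{0,1\}^k}(-\iota)^{e_1+\dots+e_k}\,D(\iota^{e_1}v_1,\dots,\iota^{e_k}v_k).$$

**Lemma 4.** *Suppose that $\|D^\circ(v_1,\dots,v_k)\|\ge\tau\prod_l|v_l|$ for all $v_1,\dots,v_k$. If $\zeta\in\mathbb C^J$ has independent standard Gaussian real coordinates, then*

$$\Pr(\|F(\zeta)\|\le\delta)^{4^k}\le k\big(k(\delta/\tau)^{2/k}\big)^J.$$

*Proof.* Let $\pi=\Pr(\|F(\zeta)\|\le\delta)$, and take independent copies $\zeta_l^0,\zeta_l^1$ of $\zeta$ for $1\le l\le k$. One application of Cauchy–Schwarz for each $l$ gives

$$\pi^{2^k}\le\Pr\Big(\big\|F\big(k^{-1/2}\textstyle\sum_l\zeta_l^{e_l}\big)\big\|\le\delta\ \text{ for all }e\in\{0,1\}^k\Big).$$

The alternating sum of these $2^k$ values is $D(v_1,\dots,v_k)$, where $v_l=k^{-1/2}(\zeta_l^1-\zeta_l^0)$. Let $E_l$ be the event that

$$\|D(\iota^{e_1}v_1,\dots,\iota^{e_l}v_l,v_{l+1},\dots,v_k)\|\le2^k\delta\quad\text{for all }e\in\{0,1\}^l.$$

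We have shown that $\Pr(E_0)\ge\pi^{2^k}$.

Condition on all vectors except $v_l$. Then $E_{l-1}$ is a closed symmetric convex set, and $E_l$ is its intersection with its own rotation by $\iota$. The law of $v_l$ is invariant under this rotation. So (F2) and Jensen's inequality give $\Pr(E_l)\ge\Pr(E_{l-1})^2$, and hence $\Pr(E_k)\ge\pi^{4^k}$.

On $E_k$ we have $\|D^\circ(v_1,\dots,v_k)\|\le2^k\delta$, so some $v_l$ has norm at most $t=2(\delta/\tau)^{1/k}$. Each of its $J$ independent complex coordinates has modulus at most $t$ with probability at most $kt^2/4$. A union bound over $l$ finishes the proof. ∎

### C.2 The Test Is Correct on Non-Descendants and on Edges

It suffices to show that, with the stated probability, (5) fails for every non-descendant and holds for every edge. The transitive closure is then correct. Put $p=\lceil L^2\rceil$, and note that $4^k=L^{o(1)}$ and $kJ\log L=o(L)$.

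**Sampling error.** Assumption 2 gives $\|X_j^k\|_p\le(Kkp)^{Kk}=n^{o(1)}$. By (F4), outside an event of probability $(kJ+2)e^{-p}$,

$$\mathbb E_P|X_j|^k\le n^{o(1)},\qquad \max_m|\widehat T_k^{ij}(s_m)-T_k^{ij}(s_m)|\le n^{-1/2+o(1)}.$$

**Non-descendants.** When these bounds hold, (3) gives $|T_k^{ij}(s_m)|\le n^{o(1)-\sigma_i^2\sqrt k/2}$. So (5) fails for large $n$.

**Edges.** Let $i\to j$ and write $Z=Z_j$. We must bound the probability that $\max_m|T_k^{ij}(s_m)|\le\delta:=2n^{-1/3}$.

*Step 1: choose a window.* Outside an $\mathcal F_j$-measurable event of probability $Ce^{-p}$, every parent $m$ of $j$ has $\mathbb E_P|X_m|\le L^C$. Condition on $\mathcal F_j$ off this event. By Markov's inequality, with $P$-probability at least $1/2$, all parents are bounded by $L^C$ and $|U_j|\le C$. Divide the range of the parents into unit cubes. The pigeonhole principle gives a point $z_0$ for which the function $\psi$ of (F5) satisfies

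$$P(\psi(Z)\ge c)\ge\mu:=L^{-C}. \tag{11}$$

*Step 2: isolate oscillating modes.* For $v\in\mathbb C^J$, define

$$\Phi_v(z)=\alpha\,\psi(z)\sum_{r=0}^{J-1}v_r\,e^{-\iota(s_0/k+r/L)z_i},\qquad \alpha=aJ^{-1/2}e^{-\ell^2(s_0/k+1)^2/2}.$$

The process $\operatorname{Re}\Phi_\zeta$ is a Gaussian combination of $2J$ functions. By (7), their squared $\mathcal H$-norms sum to at most one. By (F5), we may write $g_j=g'+\operatorname{Re}\Phi_\zeta$ and condition on $g'$ as well.

The vector $F(\zeta)=(T_k^{ij}(s_m))_{m\le kJ}$ is now a polynomial of degree at most $k$. We give its range the maximum norm. Its $k$-th derivative has coordinates $k!\,\mathbb E_P[e^{\iota s_mX_i}\prod_l\operatorname{Re}\Phi_{v_l}(Z)]$. The complex-linear part of $v\mapsto\operatorname{Re}\Phi_v$ is $\Phi_v/2$. Therefore

$$D^\circ(v_1,\dots,v_k)_m=k!\,(\alpha/2)^k\,\mathbb E_P\big[\psi(Z)^k\,Q(\Theta)\,\overline\Theta^{\,m}\big],$$

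where $\Theta=e^{-\iota X_i/L}$, $q_l(\theta)=\sum_rv_{l,r}\theta^r$ and $Q=\prod_lq_l$.

*Step 3: bound $D^\circ$ from below.* Take unit vectors $v_l$ and write $Q(\theta)=\sum_{m\le kJ}c_m\theta^m$. Then $\sum_m|c_m|\le J^{k/2}$. Multiplying the last display by $\overline{c_m}$ and summing over $m$ gives

$$\|D^\circ(v_1,\dots,v_k)\|\ge J^{-k/2}(\alpha/2)^k\,\mathbb E_P\big[\psi(Z)^k|Q(\Theta)|^2\big]. \tag{12}$$

Given $f_i(Z_i)$, the argument of $\Theta$ is a wrapped Gaussian with scale $\sigma_i/L$. Hence $\Theta$ has density at most $CL$ on the unit circle. By Parseval's identity, $|q_l|$ has maximum at least one there.

Put $\lambda=\mu/L^2$. By (F3), the set where $|q_l|<(\lambda/C_1)^J$ has arc length less than $\lambda$. So $\Theta$ lies in one of these $k$ sets with probability at most $CkL\lambda\le\mu/2$. Combining this with (11),

$$\mathbb E_P\big[\psi(Z)^k|Q(\Theta)|^2\big]\ge\tfrac\mu2\,c^k(\lambda/C_1)^{2kJ}=n^{-o(1)}.$$

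Also $\alpha^k\ge\exp(-O(L/\sqrt k+k\log L))=n^{-o(1)}$. Thus (12) gives the hypothesis of Lemma 4 with $\tau=n^{-o(1)}$.

*Step 4: conclude.* For large $n$ we have $k(\delta/\tau)^{2/k}\le e^{-L/(3k)}$. Lemma 4 bounds the conditional probability by

$$\big(k\,e^{-JL/(3k)}\big)^{4^{-k}}=\exp(-L^{2-o(1)}).$$

A union bound over ordered pairs proves Theorem 2. ∎

## D Proof of Theorem 3

By Thm. 2, it suffices to analyze the pruning test when $A$ is the true, nonempty set of ancestors of $j$. Put $N=|A|$ and $p=\lceil L^2\rceil$.

There are $n^{O(1)}$ cubes. By (F4), $|\widehat S-S|\le n^{-1/2+o(1)}$ for all pairs of cubes, outside an event of probability $n^{O(1)}e^{-p}$. This error is negligible compared with the threshold $h^{2N}n^{-1/k}\ge n^{-1/4-o(1)}$.

The set $A$ contains the parents of each of its members. So given $U$ and the mechanisms, the density of $X_A$ is a product of Gaussian densities. Hence $X_A$ has density at most $C$ under $P$. Since $U_j$ is independent of $X_A$,

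$$\mathbb E_P[X_j\mid X_A=x]=M(x):=\mathbb E_P\,f_j(x_{\mathrm{pa}(j)},U_j).$$

**Non-parents are removed.** The density bound gives $|S(I,I')|\le C\int_I\int_{I'}|M(x)-M(x')|\,dx\,dx'$. Suppose $i$ is not a parent and the cubes differ only in coordinate $i$. Then the parent coordinates of $x$ and $x'$ are within distance $\sqrt d\,h$.

By (2), $M(x)-M(x')$ is a centered Gaussian with standard deviation at most $Ch^\beta$. Minkowski's inequality gives $\|S(I,I')\|_p\le C\sqrt p\,h^{2N+\beta}$. Since $k\to\infty$, all these statistics lie below half the threshold, outside an event of probability $n^{O(1)}e^{-p}$.

**Parents are kept.** Let $i\to j$, and condition on the mechanisms of $A$. Outside an event of probability $de^{-p}$, we have $P(X_A\in[-R,R]^A)\ge1/2$ with $R=L^C$.

At most $(3R/h)^N$ cubes meet this box. Call one of them *heavy* if its mass is at least $\frac14(h/3R)^N$. The heavy cubes have total mass at least $1/4$, and each has mass at most $Ch^N$. There are thus at least $ch^{-N}$ of them.

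Cut the columns parallel to axis $i$ into segments of $\lfloor1/h\rfloor$ cubes. At most $CR^Nh^{1-N}$ segments meet the box, so one contains at least $L^{-C}/h$ heavy cubes. From it, choose heavy cubes $I_0,\dots,I_J$ with pairwise gaps of at least $L^{-C}$.

Let $y_l=\mathbb E_P[X_j\mid X_A\in I_l]$. Then $|S(I_l,I_0)|\ge h^{2N}L^{-C}|y_l-y_0|$. So the edge can be removed only if

$$|y_l-y_0|\le\delta:=L^Cn^{-1/k}\qquad\text{for all }l\le J. \tag{13}$$

Take $z_0$ to be the center of $I_0$ in the parent coordinates and zero in the latent coordinates. By (F5), write $f_j=f'+\sum_{r=0}^J\xi_r\varphi_r$. Given $f'$, the vector $y$ is an affine function of $\xi$, with matrix $\Gamma_{lr}=\mathbb E_P[\varphi_r(Z_j)\mid X_A\in I_l]$.

Let $Z^{(0)},\dots,Z^{(J)}$ be independent draws from these conditional laws. Multilinearity of the determinant and the Vandermonde formula applied to (6) give

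$$\det\Gamma=\frac{a^{J+1}}{\prod_{r\le J}\sqrt{r!}}\;\mathbb E\Big[\prod_l\psi(Z^{(l)})\prod_{l<l'}\frac{Z_i^{(l')}-Z_i^{(l)}}{\ell}\Big].$$

The last product has constant sign, because the cubes are separated in coordinate $i$. Also $\mathbb E\,\psi(Z^{(l)})\ge c$. Hence $|\det\Gamma|\ge L^{-CJ^2}$, and $y$ has density at most $L^{CJ^2}$.

Finally, $y_0$ is centered Gaussian with variance at most $L^C$, so $|y_0|>n$ has probability at most $e^{-n}$. The probability of (13) is therefore at most

$$e^{-n}+2n\,(2\delta)^JL^{CJ^2}\le e^{-JL/(2k)}=\exp(-L^{2-o(1)}),$$

where we used $J\log L=o(L/k)$. A union bound over $i$ and $j$ completes the proof. ∎

## E Proof of Theorem 4

Let $\sigma$ be the common noise level and let $P_0=\mathcal N(0,\sigma^2I_2)$. Under either graph, apply the chain rule for relative entropy with the latent inputs included, and then marginalize them out. This gives

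$$\mathrm{KL}(P_0\,\|\,P)\le\frac{1}{2\sigma^2}\Big(\int f_1^2\,d\nu_1+\int f_2^2\,d\nu_2\Big).$$

Here $\nu_j$ is the law of $Z_j$ when both mechanisms vanish. It is a product Gaussian measure in dimension $N\le H+1$.

Under such a measure, the RBF kernel has eigenvalues $\lambda_m\le C\vartheta^{m_1+\dots+m_N}$, indexed by $m\in\mathbb N^N$, with $\vartheta<1$ [18, Sec. 4.3.1]. They sum to $a^2$, and $\int f_j^2\,d\nu_j=\sum_m\lambda_m\xi_m^2$ for independent standard Gaussians $\xi_m$.

Choose a set of $O(L^{H+1})$ indices outside which the eigenvalues sum to at most $n^{-2}$. With probability at least $\exp(-CL^{H+2})$, we have $|\xi_m|\le1/n$ throughout this set. Independently, the remaining terms sum to at most $2n^{-2}$ with probability at least $1/2$.

So under either graph, $\mathrm{KL}(P_0\|P)\le Cn^{-2}$ with prior probability at least $\pi=\exp(-CL^{H+2})$. On this event, Pinsker's inequality puts $P^{\otimes n}$ within total variation distance $1/4$ of $P_0^{\otimes n}$ for large $n$.

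Suppose a rule outputs $1\to2$ with probability $q$ under $P_0^{\otimes n}$. Its average error is then at least

$$\frac\pi2\Big(1-q-\frac14\Big)+\frac\pi2\Big(q-\frac14\Big)=\frac\pi4.\qquad∎$$
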